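# Depth, ancillas, and feedforward in multi-copy quantum experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-th moment $\operatorname{tr}(\rho^k)$ of an $n$-qubit state can be estimated from a constant number of copies in constant depth, provided that mid-circuit measurement results can control later gates. We determine what happens without this feedforward, when each experiment is a depth-$D$ circuit on $W$ qubits followed by readout. For fixed $k$ and $13\le D<\log_2k$, the sample complexity at a small constant accuracy is $2^{\Theta(n^2/W)}$, throughout the range from linear to quadratic width. The lower bound holds for every $D<\log_2 k$, with arbitrary connectivity, adaptive choice of experiments, and any number of jointly measured copies. At linear width, depth $\Theta(\log k)$ is therefore necessary and sufficient to avoid an exponential cost. At quadratic width the obstruction disappears: a depth-13 circuit estimates any moment with no feedforward at all. The lower bound comes from the limited entanglement spread of shallow circuits. The upper bound uses two copies of a code state to decide between the two branches of an uncorrected cat state.

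## I. Introduction

Many advantages of quantum-enhanced experiments come from measuring several copies of a state together. The standard example is $\operatorname{tr}(\rho^k)$, the expectation of a cyclic permutation of $k$ copies [1]. Joint access to $k$ copies is necessary for estimating it efficiently [2]. When the copies come from a physical experiment, it also matters how much processing they need, since they are exposed to noise until they are measured or encoded [3].

Kannan, Putterman, and Cotler [4] show that *uploading* the copies into a fault-tolerant memory can reduce this cost exponentially. One step of their argument is a statement about noiseless circuits. A single layer of two-qubit gates on three copies needs $\Omega(2^{n/2})$ experiments to estimate $\operatorname{tr}(\rho^3)$, however many ancillas it has.

This looks like the first level of a hierarchy in which higher moments need deeper circuits. Yet Quek, Kaur, and Wilde [5] estimate every moment in constant depth. Their circuit prepares a cat state by measuring parities and correcting the result, so the data must wait for a round of feedforward. We ask whether the hierarchy exists when the experiment cannot wait, and whether ancillas remain useless beyond the first layer.

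The answers are linked. The hierarchy exists at every subquadratic width, and it collapses at quadratic width. For fixed $k$ and sufficiently small constant accuracy:

| Depth | Width | Feedforward | Copies |
|---|---|---|---|
| $O(1)$ | $O(n)$ | yes | $O(1)$ [5] |
| $D<\log_2k$ | any $W$ | no | at least $2^{\Omega(n^2/W)}$ |
| $13$ | any $W\ge Ckn$ | no | at most $2^{O(n^2/W)}$ |
| $O(\log k)$ | $O(n)$ | no | $O(1)$ |

Here $C$ is an absolute constant, and the exponential bounds are up to constant factors.

## II. Limits of Shallow Experiments

A $(D,W)$-*experiment* places copies of $\rho$ and fresh ancillas on $W$ qubits, applies $D$ layers of two-qubit gates, and measures every qubit. A learner may choose each experiment using all earlier outcomes, and has unlimited classical computation.

**Theorem 1 (Depth lower bound, informal).** *If $2^D<k$, estimating $\operatorname{tr}(\rho^k)$ to a small constant accuracy with $(D,W)$-experiments requires $2^{\Omega(n^2/W)}$ copies. The same bound applies to distinguishing any two fixed finite spectra whose first $2^D$ moments agree.*

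Light cones alone do not prove this. Classical postprocessing can combine all the outcomes, and Theorem 2 shows that it can reach far beyond a light cone.

Our proof assigns to each input copy a list of entanglement entropies, one for each subset of the outputs. Strong subadditivity shows that at most $2^D$ copies can have nearly the same list. Thus the copies fall into small clusters, separated by entropy gaps of order $n$. In a shallow circuit, the entanglement spectrum has width only $O(\sqrt W)$ on this scale. Permutations that move a copy between clusters are then nearly invisible, with error $2^{-\Omega(n^2/W)}$. The remaining permutations reveal only the first $2^D$ moments.

## III. Speedups for Shallow Experiments

### A. Replacing feedforward with ancillas

**Theorem 2 (Constant-depth estimation, informal).** *For every $k\ge2$ and every Pauli operator $P$, including the identity, depth-13 experiments of width $W\ge Ckn$ estimate $\operatorname{tr}(P\rho^k)$ to accuracy $\epsilon$ using*
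$$O(k/\epsilon^2)\,\exp\!\big(O(k^2n^2/W)\big)$$
*copies.*

Without feedforward, parity measurements produce a cat state $|c\rangle+|\bar c\rangle$, where $c$ is a random string and $\bar c$ its complement. Using it to control swaps leaves unwanted swaps on the data at the positions marked by $c$. The circuit must undo them although none of its gates has access to $c$.

We let the same cat state interleave two identical code states. This preserves the coherence between its branches. A fixed measurement then reads one code state in the $Z$ basis where $c=0$, and the other where $c=1$. If $c$ is sufficiently unbalanced, the logical qubits of one code collapse in the $Z$ basis and those of the other in the $X$ basis. These qubits serve as programs that undo exactly the unwanted swaps. The required imbalance is of order $n$ among order $W$ random bits, which has probability $2^{-O(n^2/W)}$.

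### B. Logarithmic depth and uploading

**Theorem 3 (Logarithmic-depth estimation).** *Experiments of depth $O(\log k)$ and width $O(k^2n)$ estimate $\operatorname{tr}(\rho^k)$ to accuracy $\epsilon$ using $O(k/\epsilon^2)$ copies.*

Together with Theorem 1, this fixes the depth needed at linear width as $\Theta(\log k)$.

Theorem 1 also gives an uploading speedup that does not depend on the noise of the raw device. Against linear-width learners of depth below $\log_2k$, uploading wins exponentially whenever its own noise is below a constant, even if the raw learner is noiseless (Corollary 2). This raw model differs from that of [4], which permits arbitrary processing after the first noisy layer and compares two noise rates.

## IV. Discussion

For moment estimation at fixed small depth, one round of feedforward is worth exactly a quadratic increase in width. The same quantity sets the price in both directions: $W$ independent degrees of freedom fluctuate by about $\sqrt W$, and the measurement needs a fluctuation of order $n$.

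We have not optimized constants. The lower bound applies to every $k\ge3$, but the two bounds match only for $k>2^{13}$. The depth-one result of [4] shows that 13 cannot be lowered to 1, and we do not know the smallest possible value. Our constant-depth circuit also assumes noiseless gates and long-range connectivity. Whether its advantage survives constant noise is open.

# Supplemental Material

## S1. Related Work

**Lower bounds for moments.** Ye, Liu, and Deng [2] prove that estimating $\operatorname{tr}(\rho^k)$ is exponentially hard with joint measurements on $k-1$ copies. Zeng [6] and Liu [7] give further results for measurements on few copies. These bounds restrict the number of copies per measurement, whereas our learner may use $k$ or more. We take our hard ensembles from [2], and our treatment of adaptivity follows the one-sided likelihood argument of [2, 8].

The closest result is the depth-one lemma of [4], proved by contracting a tensor network for three copies. It has no width restriction, so ours does not subsume it. We know of no earlier lower bound for this task at general depth. Gioia and Wang [9] give a related qualitative obstruction: translation eigenstates of nonzero momentum are long-range entangled.

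**Shallow estimators.** The constant-depth circuit of [5] uses feedforward, as do its error-detected variants [10]. Recent general constant-depth constructions use feedforward [11] or unbounded fan-out [12]. The depth-two circuit of [13] requires copies of a purification of $\rho$. Our circuit uses none of these resources. It builds on the two-layer swap decomposition in [5], the uncorrected cat states of [14], and gate teleportation [15]. The new ingredient is the correction by two interleaved code states. Theorem 3 implements the site-by-site cycle measurement, used in [4] for $k=3$, with standard circuit tools.

**Entanglement spread.** Spread as an obstruction to low-communication protocols is due to Hayden and Winter [16]. Anshu, Harrow, and Soleimanifar [17] bound it using approximate ground-state projectors. Lemma 4 adapts their method, with the small-error polynomials of Buhrman, Cleve, de Wolf, and Zalka [18]. We extend it to superpositions over a permutation group, which lets us handle any number of copies.

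## S2. Preliminaries

Logarithms are in base 2. We write $d=2^n$ and $\ell=2^D$, with $D\ge1$.

### A. Learning model

**Definition 1.** A *$(D,W)$-experiment* acts on $m\ge1$ copies of $\rho$ and $W-mn\geq 0$ ancillas in $|0\rangle$. It applies a circuit $U$ of $D$ layers, each consisting of arbitrary one- and two-qubit unitaries on disjoint qubits. It then measures all qubits in the computational basis. A *$(D,W)$-learner using $N$ copies* is a decision tree of such experiments that consumes at most $N$ copies on every path. Estimates must meet the stated accuracy with probability at least $2/3$.

Learners may be randomized. For lower bounds, we may fix their randomness by averaging.

### B. Polynomials and Schmidt spectra

**Lemma 1 (after [18]).** *For integers $w,r\ge1$, there is a polynomial $Q$ of degree $q\le5\sqrt{rw}$ such that*
$$Q(1)=1,\qquad |Q(1-2j/w)|\le4^{-r}\quad(1\le j\le w).$$
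*The absolute values of its coefficients sum to at most $4^q$.*

*Proof.* For $1\le j\le w$, put $e_j=\lceil\sqrt{w/j}\rceil$ and
$$Q_j(x)=T_{e_j}\big(1-\gamma_j(1-x)\big),\qquad \gamma_j=\frac{w}{2j}\Big(1-\cos\frac{\pi}{2e_j}\Big)\le1,$$
where $T_e$ is the Chebyshev polynomial. Then $Q_j(1)=1$, $Q_j(1-2j/w)=0$, and $|Q_j|\le1$ on $[-1,1]$. If $r\ge w$, take $Q=\prod_{j\le w}Q_j$, which has degree at most $3w$.

Otherwise, let $e=\lceil2\sqrt{w/r}\rceil$ and define a polynomial of degree $e-1$ by
$$F(\cos\theta)=\Big(\frac{\sin(e\theta/2)}{e\sin(\theta/2)}\Big)^2.$$
It satisfies $F(1)=1$ and $|F|\le1$ on $[-1,1]$. For $j\ge r$, we have $F(1-2j/w)\le w/(e^2j)\le1/4$. Take $Q=F^r\prod_{j\le r}Q_j$, which has degree at most $4\sqrt{rw}+r$.

In both cases $|Q|\le1$ on $[-1,1]$. Bernstein's growth inequality gives $|Q|\le(1+\sqrt2)^q$ on the unit circle. By Parseval and Cauchy–Schwarz, the coefficient sum is at most $\sqrt{q+1}(1+\sqrt2)^q\le4^q$. ∎

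Fix a bipartition, and let a possibly unnormalized vector $\xi$ have squared Schmidt coefficients $p_s$. Call $-\log p_s$ the *level* of the $s$-th Schmidt term. Write $\xi_{\le u}$ and $\xi_{\ge u}$ for the sums of terms in the indicated range of levels. For an operator $K$, define
$$\nu(K)=\inf\Big\{\sum_j\|O_j\|\,\|O_j'\|:K=\sum_jO_j\otimes O_j'\Big\}.$$
This norm is submultiplicative and invariant under adjoints. By expansion in Paulis, a unitary on $s$ qubits has $\nu\le2^s$.

**Lemma 2.** *For any vectors $\xi,\zeta$,*
$$|\langle\zeta_{\ge u'}|K|\xi_{\le u}\rangle|\le\nu(K)\,\|\xi\|^2\,2^{-(u'-u)/2}.$$

*Proof.* View the vectors as matrices. The trace norm of $\xi_{\le u}$ is $\sum_{p_s\ge2^{-u}}\sqrt{p_s}\le2^{u/2}\|\xi\|^2$. The operator norm of $\zeta_{\ge u'}$ is at most $2^{-u'/2}$. Apply Hölder's inequality to each product term of $K$. ∎

### C. Cited facts

**Fact 1 (Bombieri's inequality [19]).** *Homogeneous polynomials $f,g$ in independent, identically distributed, circular complex Gaussians satisfy $\mathbb E|fg|^2\ge\mathbb E|f|^2\,\mathbb E|g|^2$.*

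**Fact 2 (Linear-size hashing [20, 21]).** *For every $K$, there is a random linear map $A:\mathbb F_2^K\to\mathbb F_2^{4K}$ such that $Ax$ is uniform for each $x\ne0$, and every realization is computed by an XOR circuit of size $O(K)$.*

The bit $y^{\mathsf T}Ax$ is then unbiased for all nonzero $x,y$. Hence $A^{\mathsf T}y$ is also uniform for each $y\ne0$. Both properties survive deleting output coordinates.

**Fact 3 ([22, Proposition 7.3.2]).** *For even $M$ and integer $0\le u\le M/8$,*
$$\Pr[\operatorname{Bin}(M,1/2)\ge M/2+u]\ge\tfrac1{15}e^{-16u^2/M}.$$

## S3. Lower Bound for Shallow Experiments

For a finite probability vector $v=(v_0,v_1,\dots)$, let $\mathcal E_v$ be the ensemble
$$\rho=v_0\,\mathbb 1/d+\sum_{j\ge1}v_j|\psi_j\rangle\langle\psi_j|,$$
with independent Haar-random $\psi_j$. The state is drawn once and then supplied repeatedly.

**Theorem 4.** *Suppose $\sum_{j\ge1}v_j^s=\sum_{j\ge1}(v'_j)^s$ for $2\le s\le\ell$. If the transcript distributions of a $(D,W)$-learner under $\mathcal E_v$ and $\mathcal E_{v'}$ are at total variation distance at least $1/4$, then*
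$$N\ge\tfrac18\,2^{\,n^2/(3\cdot10^8\,\ell^7W)}.$$

We first analyze a single experiment on $m$ copies, and then treat adaptivity.

### A. Clusters of copies

Maximally entangle input copy $i$ with an $n$-qubit reference $R_i$, and apply $U$. Call the resulting pure state $\Psi$, and its $W$-qubit output register $\mathsf Z$.

For $B\subseteq[W]$, copy the output qubits in $B$ into a fresh register $\mathsf Y$ by CNOT gates, obtaining $\Psi^B$. Let *cut $i$* be the bipartition
$$\mathsf Z R_i\ \big|\ \mathsf Y R_{-i},$$
where $R_{-i}$ comprises the other references. Define
$$h_B(i)=S(\mathsf YR_{-i})_{\Psi^B},\qquad \operatorname{dist}(i,j)=\max_B|h_B(i)-h_B(j)|.$$
Join two copies when $\operatorname{dist}(i,j)<n/\ell^2$. We call the connected components *clusters*. They depend only on the experiment.

**Lemma 3.** *Every cluster contains at most $\ell$ copies.*

*Proof.* Otherwise there is a connected set $I$ of $\ell+1$ copies. Fix $i\in I$. The triangle inequality gives $\operatorname{dist}(i,j)<n/\ell$ for all $j\in I$, so
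$$\sum_{j\in I}\operatorname{dist}(i,j)<n.\tag{S1}$$

Let $L$ be the forward light cone of copy $i$, so that $|L|\le\ell n$, and take $B=[W]\setminus L$. After tracing out $\mathsf Z$, the register $\mathsf Y$ is the classical record of the outcomes in $B$. Observables on $B$, pulled back through $U$, act trivially on copy $i$. Thus $R_i$ is maximally mixed and in product with $\mathsf YR_{-i}$. It follows that $S(\mathsf YR)-h_B(i)=n$, and hence
$$S(R_j|\mathsf YR_{-j})=S(\mathsf YR)-h_B(j)\ge n-\operatorname{dist}(i,j).$$
The chain rule, strong subadditivity, and (S1) now give
$$S(R_I|\mathsf YR_{I^c})\ge\sum_{j\in I}S(R_j|\mathsf YR_{-j})>\ell n.$$

Let $\mathsf Y'$ record the remaining outcomes, those in $L$. Conditioned on $\mathsf Y\mathsf Y'$, the state of $R$ is pure, so $S(R_I|\mathsf Y\mathsf Y'R_{I^c})\le0$. Since $\mathsf Y'$ is classical,
$$S(R_I|\mathsf YR_{I^c})\le I(R_I:\mathsf Y'|\mathsf YR_{I^c})\le|L|\le\ell n.$$
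This is a contradiction. ∎

### B. Concentration of the Schmidt spectrum

A permutation $g$ of $[m]$ acts on $R$ by moving register $i$ to register $g(i)$. For a subgroup $G$ of permutations, put
$$\Gamma_G=|G|^{-1/2}\sum_{g\in G}g,\qquad \Gamma_G^\dagger\Gamma_G=\sum_{g\in G}g.$$
For integers $r\ge1$, put
$$\tau_r=64\ell\big(\sqrt{rW}+r+m\log m\big).$$

**Lemma 4.** *Suppose $m^2\le2^n$ and every element of $G$ fixes $i$. Then $\xi=\Gamma_G\Psi^B$ satisfies $\|\xi\|^2\le2$. Across cut $i$, its Schmidt terms with levels outside $h_B(i)\pm13\tau_r$ have total squared norm at most $14\cdot4^{-r}$.*

*Proof.* We approximate $|\xi\rangle\langle\Psi^B|$ by an operator of small $\nu$-norm.

The state $\Psi^B$ has $w\le3W$ qubits. It is obtained from Bell pairs and $|0\rangle$ states by $U$ and one layer of CNOTs. Conjugating the initial stabilizers gives $w$ commuting Hermitian unitaries $s_1,\dots,s_w$ whose unique common $+1$ eigenvector is $\Psi^B$. Each acts on at most $2\ell+1$ qubits, so $\nu(s_j)\le\Lambda:=2^{2\ell+1}$. Lemma 1, applied to $\hat x=w^{-1}\sum_js_j$, gives
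$$\big\|Q(\hat x)-|\Psi^B\rangle\langle\Psi^B|\big\|\le4^{-r},\qquad \log\nu(Q(\hat x))\le q\log(4\Lambda)\le31\ell\sqrt{rW}.$$

Multiplying directly by $\Gamma_G$ could amplify the error by $\sqrt{|G|}$. To prevent this, let $\kappa=\lceil2\log m\rceil\le n$. Let $\Pi$ be the product of the $2m\kappa$ projectors $(1+s_j)/2$ belonging to the first $\kappa$ Bell pairs of every copy. Then $\Pi\Psi^B=\Psi^B$ and $\log\nu(\Pi)\le15\ell m\log m$.

Both $U$ and the CNOTs commute with permutations of $R$. Undoing them shows that $\|\Pi g\Pi\|=2^{-\kappa(m-\operatorname{cyc}(g))}$, where $\operatorname{cyc}$ counts cycles, including fixed points. Therefore
$$\|\Gamma_G\Pi\|^2\le\sum_{g\in S_m}2^{-\kappa(m-\operatorname{cyc}(g))}=\prod_{j<m}(1+j2^{-\kappa})\le2.$$
In particular, $\|\xi\|^2\le2$.

Since $G$ fixes $i$, the operator $\Gamma_G$ acts on one side of the cut, and $\nu(\Gamma_G)\le\sqrt{m!}$. Thus $K=\Gamma_G\Pi Q(\hat x)$ satisfies
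$$\big\|K-|\xi\rangle\langle\Psi^B|\big\|\le\sqrt2\cdot4^{-r},\qquad \nu(K)\,2^{-\tau_r/2}\le4^{-r}.\tag{S2}$$

Let $\mu$ be a median level of $\Psi^B$, with each Schmidt term weighted by $p_s$. Both $\Psi^B_{\le\mu}$ and $\Psi^B_{\ge\mu}$ have squared norm at least $1/2$. Evaluate (S2) between $\xi_{\ge\mu+\tau_r}$ and $\Psi^B_{\le\mu}$, and then between $\xi_{\le\mu-\tau_r}$ and $\Psi^B_{\ge\mu}$. Lemma 2 gives
$$\tfrac12\|\xi_{\ge\mu+\tau_r}\|^2\le3\cdot4^{-r},\qquad \tfrac12\|\xi_{\le\mu-\tau_r}\|^2\le4\cdot4^{-r}.\tag{S3}$$

It remains to replace the median by the mean level, which is $h_B(i)$. Apply (S3) with the trivial group and every $r\ge1$. Since $\tau_r\le r\tau_1$,
$$|h_B(i)-\mu|\le\tau_1+14\sum_{r\ge1}4^{-r}(r+1)\tau_1\le12\tau_1.$$
Combining this with (S3) proves the lemma. ∎

### C. Removing permutations between clusters

Let $F_z$ be the effect of outcome $z$ on the $m$ copies. For a subgroup $G$, define
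$$p_G(z)=d^{-m}\operatorname{tr}\Big(F_z\sum_{g\in G}g\Big)=\Big\langle\Psi\Big|\,|z\rangle\langle z|\otimes\sum_{g\in G}g\,\Big|\Psi\Big\rangle.$$
The equality holds because transposition inverts permutations. Let $H$ be the group of permutations that preserve every cluster.

**Lemma 5.** *Suppose that the integer $r\geq1$ satisfies*
$$\sqrt{rW}+r+m\log m\le\frac{n}{1728\,\ell^3}.\tag{S4}$$
*Then, for every subgroup $G$,*
$$\sum_z|p_G(z)-p_{G\cap H}(z)|\le13\,m^{\ell+1}2^{-r}.$$

*Proof.* Condition (S4) implies $m^2\le2^n$ and $27\tau_r\le n/\ell^2$.

Order the clusters as $C_1,C_2,\dots$. Classify each $g\in G\setminus H$ by the first cluster $C_j$ that it fails to preserve, together with its restriction to $C_j$. By Lemma 3, there are at most $m^{\ell+1}$ classes. Each class is a coset $gG_j$, where $G_j\le G$ consists of the elements that preserve $C_1,\dots,C_{j-1}$ and fix $C_j$ pointwise.

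Fix one class. Choose $\alpha\in C_j$ with $\beta=g(\alpha)\notin C_j$. The group $G_j$ fixes $\alpha$, and $G_j'=gG_jg^{-1}$ fixes $\beta$. Choose $B$ with $|h_B(\alpha)-h_B(\beta)|\ge n/\ell^2$.

For a suitable diagonal unitary $f$ on $\mathsf Z$, the contribution of this class is
$$\sum_z\Big|\Big\langle\Psi\Big|\,|z\rangle\langle z|\otimes\sum_{g'\in gG_j}g'\,\Big|\Psi\Big\rangle\Big|=\big\langle\Gamma_{G_j'}\Psi^B\,\big|\,fg\,\Gamma_{G_j}\Psi^B\big\rangle.\tag{S5}$$
Here we used $\Gamma_{G_j'}\,g\,\Gamma_{G_j}=\sum_{g'\in gG_j}g'$, and the fact that $f$ commutes with the copying CNOTs.

Consider both vectors in (S5) across cut $\beta$. By Lemma 4, the levels of the left vector concentrate around $h_B(\beta)$. The permutation $g$ carries cut $\alpha$ to cut $\beta$, and $f$ is a unitary on one side. Hence the levels of the right vector concentrate around $h_B(\alpha)$.

The two windows of half-width $13\tau_r$ are separated by at least $\tau_r\ge2r$. By Lemma 2, the parts inside the windows have overlap at most $2\cdot2^{-r}$. The parts outside contribute at most $2\sqrt2\sqrt{14}\cdot2^{-r}$. So (S5) is at most $13\cdot2^{-r}$. Summing over classes completes the proof. ∎

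### D. Adaptive learners

*Proof of Theorem 4.* Draw labels $x_1,\dots,x_m$ independently from $v$. Let $G_x$ be the group of permutations that preserve the labels and fix every position labeled $0$. Define the positive operator
$$\sigma_v^{(m)}=d^{-m}\,\mathbb E_x\sum_{g\in G_x}g,$$
whose trace is at least 1.

The probability that $g\in G_x$ is the product of $\sum_{j\ge1}v_j^s$ over the lengths $s\ge2$ of its cycles. Elements of $H$ have cycles of length at most $\ell$. Therefore $\mathbb E_x\,p_{G_x\cap H}$ is the same for $v$ and $v'$. Whenever (S4) holds, Lemma 5 gives
$$\sum_z\big|\operatorname{tr}F_z(\sigma_v^{(m)}-\sigma_{v'}^{(m)})\big|\le26\,m^{\ell+1}2^{-r}.\tag{S6}$$

Now fix a leaf of the learning tree, with effects $F^{(t)}$ acting on $m_t$ copies. We claim that its probability under $\mathcal E_v$ is at least
$$e^{-N^2/2d}\prod_t\operatorname{tr}\big(F^{(t)}\sigma_v^{(m_t)}\big).\tag{S7}$$

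To see this, expand the copies of $\rho$ by their labels. Let $\gamma_j$ be independent complex Gaussian vectors with covariance $\mathbb 1/d$. Then
$$\mathbb E\,|\psi_j\rangle\langle\psi_j|^{\otimes s}=\prod_{u<s}(1+u/d)^{-1}\;\mathbb E\,(\gamma_j\gamma_j^\dagger)^{\otimes s},\qquad \mathbb E\,(\gamma_j\gamma_j^\dagger)^{\otimes s}=d^{-s}\sum_{g\in S_s}g.$$
The product of these normalizing factors over all labels is at least $e^{-N^2/2d}$. For fixed labels, each experiment contributes a sum of squared moduli of homogeneous polynomials in the $\gamma_j$. By Fact 1, the expectation of their product is at least the product of their expectations. Averaging over the independent labels gives (S7).

Set $r=\lfloor n^2/(10^8\ell^6W)\rfloor$. Suppose for contradiction that $r\ge14$ and $\log N\le r/(3\ell)$. Every experiment has $m\le\min(N,W/n)$, so $m\log m\le Wr/n$. Together with $W\ge n$, this implies (S4).

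Give each edge of the tree the weight
$$\min\big\{\operatorname{tr}F_z\sigma_v^{(m)},\ \operatorname{tr}F_z\sigma_{v'}^{(m)}\big\}.$$
By (S6), the weights leaving a node sum to at least $1-26m^{\ell+1}2^{-r}$. Along any path, $\sum_tm_t^{\ell+1}\le N^{\ell+1}$. Induction on the tree shows that the products of weights, summed over leaves, total at least $1-26N^{\ell+1}2^{-r}$.

By (S7), both transcript distributions dominate these products times $e^{-N^2/2d}$. Hence
$$d_{\rm TV}\le\frac{N^2}{2d}+26N^{\ell+1}2^{-r}\le27\cdot2^{-r/2}<\frac14,$$
a contradiction. Thus $\log N\ge(r-13)/(3\ell)$, which gives the stated bound. ∎

**Corollary 1 (Formal version of Theorem 1).** *Fix $k\geq 3$ and let $\epsilon_k=k(2k)^{-k}$. For sufficiently large $n$ and $2^D<k$, every $(D,W)$-learner that estimates $\operatorname{tr}(\rho^k)$ to accuracy $\epsilon_k$ obeys the bound of Theorem 4.*

*Proof.* We use a Chebyshev pair as in [2]. Put $v_0=0$ and
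$$v_j(\theta)=\frac1k\Big(1+\cos\frac{2\pi j+\theta}{k}\Big),\qquad1\le j\le k.$$
Summation over $j$ removes every Fourier frequency not divisible by $k$. Thus $\sum_jv_j=1$, and the power sums of order below $k$ do not depend on $\theta$. The $k$-th power sum is a constant plus $2\epsilon_k\cos\theta$.

Take $v=v(0)$ and $v'=v(\pi)$. Independent Haar vectors become orthogonal in probability as $n\to\infty$. Hence $\operatorname{tr}(\rho^k)$ converges in the two ensembles to values $4\epsilon_k$ apart. Thresholding the estimate gives $d_{\rm TV}\ge1/3-o(1)$. ∎

## S4. Upper Bounds without Feedforward

### A. A code state controlled by its measurement pattern

Take an even integer $M$ and $1\le t\le M$. Fact 2 supplies a random map $A:\mathbb F_2^{M/2}\to\mathbb F_2^{M+t}$. Call the first $M$ output coordinates *switches*, and the remaining set $T$ *terminals*. For a set $S$ of switches, with complement $S^c$ among the switches, define
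$$\mathcal C_S=\{(Ax)_T:(Ax)_S=0\}.$$
Call $S$ *good* if $\mathcal C_S=\{0\}$ and $\mathcal C_{S^c}=\mathbb F_2^T$.

**Lemma 6.** *Every fixed $S$ with $|S|\ge M/2+t+2$ is good with probability at least $1/2$ over $A$.*

*Proof.* Some nonzero $x$ has $(Ax)_S=0$ with probability at most $2^{M/2-|S|}\le1/4$. The rows indexed by $S^c\cup T$ are linearly dependent with probability at most $2^{|S^c|+t-M/2}\le1/4$. If neither event occurs, $S$ is good. ∎

**Lemma 7.** *For each $A$, a depth-3 circuit prepares a state $\varphi$ on $O(M)$ qubits, consisting of switches, terminals, and auxiliary qubits, with the following property. Measure the auxiliary qubits in fixed bases, the switches in $S$ in the $Z$ basis, and the other switches in the $X$ basis. The terminals are then in the uniform superposition over $\mathcal C_S$, up to a Pauli operator efficiently computable from $S$ and the outcomes.*

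*Proof.* With constant-factor overhead, the XOR circuit for $A$ can be given fan-in and fan-out at most two, with its outputs at distinct sinks. Assign a variable to each node and a linear equation to each non-input node. Every equation has at most three variables, and every variable occurs in at most three equations.

Prepare a qubit in $|+\rangle$ for each variable. Compute the parity of each equation into a fresh check qubit. The bipartite graph of CNOTs has maximum degree three, so König's edge-coloring theorem schedules it in three layers. The Hadamards are absorbed into the first layer.

Measuring the checks in $Z$ leaves the uniform superposition over the solution space, up to a Pauli operator. For any such code state, measuring a coordinate in $X$ deletes that coordinate from the code. Measuring it in $Z$ restricts to codewords that vanish there and then deletes it. Both rules hold up to known Paulis. Measure all non-output variables in $X$, and apply the rules to the switches. ∎

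### B. The depth-13 experiment

**Theorem 5 (Formal version of Theorem 2).** *Let $k\ge2$, let $P$ be an $n$-qubit Pauli operator, and let $M\ge24kn$ be even. There is a randomized $(13,O(M))$-experiment on $k$ copies that declares success with a probability independent of $\rho$ and at least*
$$\tfrac1{30}\exp(-144k^2n^2/M).$$
*Conditioned on success, it outputs a sign with mean $\operatorname{tr}(P\rho^k)$.*

*Proof.* Index the copies by $\mathbb Z_k$. Consider the involutions $a:i\mapsto1-i$ and $b:i\mapsto-i$. Their product is a $k$-cycle, and $b$ fixes copy 0. We will measure $a$ nondestructively, up to a known Pauli operator, and then measure $bP_0$, where $P_0$ is $P$ acting on copy 0.

The operator $a$ is a product of at most $kn/2$ disjoint qubit swaps, which we index by $e$. Assign three terminals to each swap, so that $t\le3kn/2$. Draw $A$ as above.

*Step 1: preparation (layers 1–3).* Prepare $\varphi\otimes\varphi$, with one factor on each of two *rails*, numbered 0 and 1. For each nonterminal qubit $q$ of $\varphi$, prepare a control $c_q$ in $|+\rangle$. For each data swap $e$, prepare a control $c_e$ as the four-qubit state $(|0000\rangle+|1111\rangle)/\sqrt2$.

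*Step 2: controlled swaps (layers 4–8).* Let $c_q$ control the exchange of the two rails at $q$. Let the four qubits of $c_e$ control the data swap $e$ and the rail exchanges at its three terminals. These Fredkin gates are disjoint, and each takes five two-qubit gates [23].

For a control string $c$, write $a_c$ for the swaps applied to the data and $J_c$ for the rail exchanges. Complementing $c$ multiplies $J_c$ by the exchange of the two entire rails. Therefore
$$a_{\bar c}=a_ca,\qquad J_{\bar c}(\varphi\otimes\varphi)=J_c(\varphi\otimes\varphi).\tag{S8}$$

*Step 3: measuring the controls (layers 9–10).* Arrange the controls along a path, and compute the parities of neighbors into fresh qubits. Measure these in $Z$, and measure all control qubits in $X$.

The parities specify a uniformly random pair $\{c,\bar c\}$, independently of the data. Let $s=\pm1$ be the product of the $X$ outcomes. By (S8), a data vector $\psi$ is mapped, up to a scalar of fixed modulus, to
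$$a_c\Pi_s\psi\otimes J_c(\varphi\otimes\varphi),\qquad\Pi_s=\tfrac12(1+sa).\tag{S9}$$
Either member of the pair may be used as $c$ in this expression. Thus $s$ is the outcome of a projective measurement of $a$, followed by the unwanted swaps $a_c$.

*Step 4: measuring the rails.* Measure the auxiliary qubits on both rails in the bases of Lemma 7. Measure every switch on rail 0 in $Z$, and every switch on rail 1 in $X$.

In (S9), the first factor of $\varphi\otimes\varphi$ has its qubit $q$ on rail $c_q$. Its switches are therefore measured in $Z$ exactly on $S(c)=\{q:c_q=0\}$. The switches of the second factor are measured in $Z$ exactly on $S(c)^c$.

Declare success if $S(c)$ is good for one member of the pair, and call that member $c$. By Lemma 7, all terminals of the first factor are now known $Z$ eigenstates, and all terminals of the second are known $X$ eigenstates. Consequently, the three terminals of $e$ on rail 0 are $Z$ eigenstates if $c_e=0$, and $X$ eigenstates if $c_e=1$.

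*Step 5: undoing the swaps (layers 9–12).* Use these three terminals to control $XX$, $YY$, and $ZZ$ on the data pair $e$. Then measure the terminals in $Y$. The six two-qubit gates fit in four layers, with the second data qubit receiving each gate one layer after the first. They are disjoint from the gates of Step 3.

Let $O$ be one of the three Paulis. A terminal in a $Z$ eigenstate applies $\mathbb 1$ or $O$. A terminal in an $X$ eigenstate applies $(\mathbb 1\pm iO)/\sqrt2$, which equals $e^{i\pi O/4}$ up to a phase and a possible factor of $O$. In both cases the outcome is uniform, independently of the data, and the applied operator is known. Since
$$e^{i\pi(XX+YY+ZZ)/4}=e^{i\pi/4}\,\mathsf{SWAP},$$
this step applies $a_c$ up to a known Pauli operator $E$. The data vector is now proportional to $Ea_c^2\Pi_s\psi=E\Pi_s\psi$.

*Step 6: readout (layer 13).* Measure each pair of qubits exchanged by $b$ in the Bell basis. Measure copy 0 in a product Pauli basis that diagonalizes $P$. The operator $E$ only permutes the outcomes of these measurements. After undoing that permutation classically, we obtain the outcome $s'$ of measuring $bP_0$ on $\Pi_s\psi$. Output $ss'$.

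No gate or measurement basis depends on an outcome, and no measured qubit is used again. All basis changes can therefore be placed in layer 13, with all measurements at the end. The width is $O(M)$.

The success event depends only on $A$ and $\{c,\bar c\}$. Conditioned on it,
$$\mathbb E[ss']=\sum_{s=\pm1}s\operatorname{tr}\big(bP_0\,\Pi_s\rho^{\otimes k}\Pi_s\big)=\operatorname{tr}\big(P_0\,ba\,\rho^{\otimes k}\big)=\operatorname{tr}(P\rho^k).$$
Here we used that $a$ commutes with $\rho^{\otimes k}$ and that $ba$ is a $k$-cycle.

Finally, $t+2\le3kn\le M/8$. Lemma 6 and Fact 3 bound the success probability below by
$$\tfrac12\Pr[\operatorname{Bin}(M,1/2)\ge M/2+t+2]\ge\tfrac1{30}e^{-144k^2n^2/M}.\qquad∎$$

Taking $M=\Theta(W)$ and averaging $O(\epsilon^{-2})$ successful outputs proves Theorem 2. The postprocessing is linear algebra over $\mathbb F_2$, so it takes polynomial time per experiment.

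### C. Logarithmic depth at linear width

*Proof of Theorem 3.* The cycle on $k$ copies is the tensor product of $n$ cyclic shifts, each on $k$ qubits. We measure every shift exactly by phase estimation over $\mathbb Z_k$. The product of the measured eigenvalues has modulus one and mean $\operatorname{tr}(\rho^k)$, so $O(\epsilon^{-2})$ repetitions suffice. It remains to implement one such measurement in depth $O(\log k)$ on $O(k^2)$ qubits.

Store the control $c\in\mathbb Z_k$ in unary, as bits $u_c$ of which exactly one equals 1. To shift the data bits $x_i$, compute $y_i=\bigoplus_cu_cx_{i-c}$ into fresh qubits. Then erase each $x_i$ by adding $\bigoplus_cu_cy_{i+c}$. Binary trees for copying and parity do this in depth $O(\log k)$ with $O(k^2)$ reusable ancillas.

We also need the exact Fourier transform $\mathcal F_k$ on the unary register. A two-qubit gate fixing $|00\rangle$ can apply any $2\times2$ unitary to two unary coordinates. When $k$ is a power of two, the fast Fourier transform therefore has depth $O(\log k)$.

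For general $k$, Bluestein's identity $2st=s^2+t^2-(s-t)^2$ writes $\mathcal F_k$ as diagonal phases on either side of a Toeplitz matrix. Its entries are $k^{-1/2}e^{-i\pi u^2/k}$ for $|u|<k$. Embed it in a circulant whose size is a power of two between $2k$ and $4k$. The eigenvalues of this circulant have the form
$$k^{-1/2}\sum_{|u|<k}e^{-i\pi u^2/k+2\pi iu\theta}.$$
They are bounded by an absolute constant, by van der Corput's second-derivative estimate [24, Theorem 2.2].

Choose a constant $j$ such that $\gamma=1/\sin(\pi/(4j+2))$ exceeds this bound. Two fast Fourier transforms, diagonal phases, and one layer of rotations into spare coordinates give a unitary with block $\mathcal F_k/\gamma$. Then $j$ rounds of oblivious amplitude amplification [25] implement $\mathcal F_k$ exactly. The required reflections are single-qubit phases, so the total depth is $O(\log k)$. ∎

## S5. Exponential Speedups

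Combining Corollary 1 with Theorem 5 gives the tradeoff.

**Theorem 6.** *Fix $k$ and $D$ with $13\le D<\log k$. There are constants $c_1,c_2>0$ such that, for all sufficiently large $n$ and all $W\ge Ckn$, the optimal number of copies for estimating $\operatorname{tr}(\rho^k)$ to accuracy $\epsilon_k$ with $(D,W)$-experiments satisfies*
$$c_1\,2^{c_1n^2/W}\le N\le c_2\,2^{c_2n^2/W}.$$
*In particular, a constant number of copies suffices if and only if $W=\Omega(n^2)$.*

For the comparison with uploading, we use the effective model of [4]. Each input qubit suffers one depolarizing channel $\mathcal D_\eta$, and all later processing is ideal.

**Corollary 2.** *Fix $k\ge3$, $D<\log k$, and a constant $C'$. Let $N_{\rm raw}$ be the sample complexity of estimating $\operatorname{tr}(\rho^k)$ to accuracy $\epsilon_k$ with $(D,C'n)$-experiments subject to depolarizing noise of any strength $\lambda\in[0,1]$. Let $N_{\rm inj}$ be the sample complexity with uploading noise $\eta$. There is an $\eta_0>0$, independent of $\lambda$, such that*
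$$N_{\rm raw}/N_{\rm inj}\ge2^{\Omega(n)}\qquad\text{for all }\eta\le\eta_0.$$

*Proof.* Depolarizing noise inserts random single-qubit Paulis, which can be absorbed into the gate layers. A noisy learner is therefore a randomized noiseless learner of the same depth and width. Corollary 1 gives $N_{\rm raw}\ge2^{cn}/8$, with $c>0$ independent of $\lambda$.

The inverse of $\mathcal D_\eta$ is a linear combination of Pauli conjugations whose coefficients have absolute sum $\chi=(2+\eta)/(2-2\eta)$. As in [4], apply this inverse on all $kn$ qubits to the Hermitian part of the cycle operator. Measuring the resulting observable on $k$ uploaded copies gives an unbiased estimate of magnitude at most $\chi^{kn}$. Hence $N_{\rm inj}=O_k(\chi^{2kn})$. Choose $\eta_0$ so that $2k\log\chi\le c/2$. ∎
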